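# On the Sample Complexity of Gaussian Graph Learning by Penalized Likelihood With Arbitrary Sparsity Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**—Recovery of the conditional independence graph of a $p$-variate Gaussian vector from $n$ samples by penalized maximum likelihood is studied. If the degree and the condition number are bounded and the edge weights are bounded away from zero, node-wise methods need only $O(\ln p)$ samples. Under the same assumptions, existing guarantees for penalized likelihood need order $p\ln p$ samples, even with non-convex penalties. We show that no sparsity penalty closes this gap and that the correct exponent of $p$ is $1/2$. For $p\ge n^{2+\epsilon}$ we construct bounded-degree models, with condition number arbitrarily close to one, on which no local minimizer is both accurate and free of false edges. This holds simultaneously for all penalties that are non-decreasing in the moduli of the off-diagonal entries, including penalties chosen with knowledge of the data and the true graph. For separable concave penalties, every global minimizer makes at least $p/n^{2+\epsilon}$ edge errors. Conversely, the $\ell_0$ penalty makes $O(p/n^2)$ errors, and a convex program with the SCAD penalty recovers the graph from $O(\sqrt p)$ samples. These upper bounds use no incoherence condition.

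## I. INTRODUCTION

The conditional independence graph (CIG) of a Gaussian vector is the pattern of nonzero off-diagonal entries of its precision matrix [1]. There are two standard ways to learn it in high dimensions. Node-wise methods estimate one row of the precision matrix at a time [2], [3]. Likelihood methods minimize the joint negative log-likelihood plus a sparsity penalty [4].

Node-wise methods are well understood when the degree and the spectrum are bounded and the edge weights are bounded away from zero. For example, thresholded CLIME then recovers the CIG from $O(\ln p)$ samples [3]. The lasso-penalized likelihood does so under an irrepresentability condition [5], and it can fail without one [6]. The usual remedy is a non-convex penalty, such as the smoothly clipped absolute deviation (SCAD) [7], the minimax concave penalty (MCP) [8] or the log-sum penalty [9]. Such penalties remove the irrepresentability condition [10], [11].

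This leaves a basic question. *Is there a penalty for which the penalized likelihood recovers every bounded-degree, well-conditioned graph from $O(\ln p)$ samples? If not, how many samples does the best penalty need?*

### A. RELATED WORK

Existing guarantees are of two kinds. The first kind assumes only eigenvalue bounds and follows the Frobenius-norm argument of [12]. It includes the sparsistency theory of [10], multi-stage convex relaxation [13], sparse-group non-convex penalties [14] and recent adaptive penalties [15]; see also [16]. These results require $n$ to exceed the total number of edges times $\ln p$. For bounded-degree graphs this is of order $p\ln p$. The consistency theorem for the extended BIC [17] also limits the total number of edges, and it assumes decomposability.

The second kind allows $n$ of order $\ln p$ [5], [11], [18]. Its constants involve $\ell_\infty$ operator norms of the covariance matrix and of the inverse of the Hessian restricted to the true support. Bounds on the degree and the spectrum do not control these norms. The closest positive results to ours are [10] and [11].

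The negative results in [6] and [19] concern the $\ell_1$ penalty. For linear regression, [20] gives a lower bound for a large class of separable penalties, based on bad local minima under an ill-conditioned design. We know of no earlier lower bound for Gaussian graph learning that covers all sparsity penalties.

### B. OUR CONTRIBUTIONS

Theorem 1 shows that when $p\ge n^{2+\epsilon}$, no monotone penalty yields an estimate that is both accurate and free of false edges. The penalty may be non-convex, non-separable and data-dependent. Theorem 2 removes the accuracy requirement for separable concave penalties and gives a lower bound of $p/n^{2+\epsilon}$ edge errors. Theorem 3 gives upper bounds with matching exponents. In particular, it lowers the sample size known to suffice for SCAD under eigenvalue bounds from order $p\ln p$ to order $\sqrt p$.

The lower bounds rest on an accumulation of biases of order $1/n$, a phenomenon that goes back to [21]. We build a graph that concentrates these biases on one pair of nodes. We then choose the signs of the edges so that every form of shrinkage adds to the error.

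### C. OUTLINE AND NOTATION

The model is described in Sec. II and the estimators in Sec. III. The results are stated in Sec. IV and proved in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator norm, the Frobenius norm and the largest modulus of an entry. Also, $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric $X,Y$. The principal submatrix of $W$ on a set $K$ is $W[K]$. In sums, such submatrices and their inverses are padded with zeros. For a pair $e=\{i,j\}$ we put $W_e=W_{ij}$, and $\mathbf 1_e$ is the matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. A vector $w$ indexed by pairs is identified with the matrix $\sum_e w_e\mathbf 1_e$.

## II. SYSTEM MODEL

We observe independent vectors $x(1),\dots,x(n)\sim\mathcal N(0,\Sigma_0)$ in $\mathbb R^p$. Put $\Omega_0=\Sigma_0^{-1}$ and $S=n^{-1}\sum_t x(t)x(t)^\top$. The edge set of a symmetric matrix $\Omega$ is $\mathcal E(\Omega)=\{\{i,j\}:i\ne j,\ \Omega_{ij}\neq0\}$.

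Let $\mathcal M_p(d,\kappa,\theta)$ be the class of precision matrices $\Omega_0$ that satisfy the following assumptions.

- (A1) Every node has degree at most $d$.
- (A2) The eigenvalues of $\Omega_0$ lie in $[1/\kappa,\kappa]$.
- (A3) Every nonzero off-diagonal entry has modulus at least $\theta$.

For an estimate $\hat\Omega$, the pairs in $\mathcal E(\hat\Omega)\setminus\mathcal E(\Omega_0)$ are *false edges*, and those in $\mathcal E(\Omega_0)\setminus\mathcal E(\hat\Omega)$ are *missed edges*. Their total number is the Hamming distance $d_H(\hat\Omega,\Omega_0)$. We ask how fast $n$ must grow with $p$ when $d,\kappa,\theta$ are fixed.

## III. PENALIZED NEGATIVE LOG-LIKELIHOOD

Let
$$\mathcal L(\Omega)=\operatorname{tr}(S\Omega)-\ln\det\Omega,\qquad\Omega\succ0 .$$
A penalty $P(\Omega)\in[0,\infty]$ is *monotone* if it depends only on the moduli of the off-diagonal entries and is non-decreasing in each of them. Examples are the lasso, the adaptive lasso with arbitrary weights, SCAD, MCP, log-sum, $\ell_0$, and their group and sparse-group versions. The constraint that $\Omega$ be supported on a given graph is another example.

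We call $\hat\Omega\succ0$ a *shrinkage estimate* if $Z=\hat\Omega^{-1}-S$ satisfies
$$Z_{ii}=0\ \text{ for all }i,\qquad \hat\Omega_{ij}Z_{ij}\ge0\ \text{ for all }i\neq j. \tag{1}$$
Every local minimizer of $\mathcal L+P$ with finite value and monotone $P$ is a shrinkage estimate. Indeed, $\nabla\mathcal L(\hat\Omega)=-Z$, the diagonal is free, and moving an off-diagonal entry toward zero does not increase $P$. Stationary points for the usual smooth non-convex penalties also satisfy (1), as do all iterates of a reweighted graphical lasso.

We also consider the separable problem
$$\min_{\Omega\succ0,\ \|\Omega\|\le R}\ \mathcal L(\Omega)+\sum_{i\ne j}\rho(|\Omega_{ij}|), \tag{2}$$
where $\rho:[0,\infty)\to[0,\infty)$ is concave and non-decreasing with $\rho(0)=0$. The norm constraint follows [11], and $R=\infty$ is allowed. Two choices of $\rho$ appear in the upper bounds.

- *The $\ell_0$ penalty*: $\rho(t)=\lambda^2$ for $t>0$.
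- *SCAD*: $\rho$ is continuous, with $\rho'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t>0$, where $a>2$.

## IV. THEORETICAL ANALYSIS

*THEOREM 1 (Arbitrary Monotone Penalties).* Fix $\kappa>1$ and $\epsilon\in(0,1]$. There are positive constants $d,\theta,\eta,n_0$, depending only on $\kappa$ and $\epsilon$, with the following property. For every $n\ge n_0$ and $p\ge n^{2+\epsilon}$ there is $\Omega_0\in\mathcal M_p(d,\kappa,\theta)$ such that, with probability at least $1-1/n$, every shrinkage estimate with $\|\hat\Omega-\Omega_0\|_{\max}\le\eta$ has at least $p/n^{2+\epsilon}$ false edges. $\bullet$

The model is constructed in Appendix A, and Theorem 1 is proved in Appendix B.

*REMARK 1.* The event in Theorem 1 does not refer to a penalty. The penalty may therefore be selected after seeing both the data and $\Omega_0$. Thus the oracle property, meaning the existence of a consistent local minimizer with the correct support, fails for all monotone penalties at once. On the same models, thresholded CLIME succeeds once $n\ge C\ln p$ for a constant $C$. $\Box$

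For separable penalties, the accuracy requirement can be dropped.

*THEOREM 2 (Graph Recovery: Lower Bound).* For the model of Theorem 1, the following holds with probability at least $1-1/n$. For every concave non-decreasing $\rho$ with $\rho(0)=0$ and every $R\in[2,\infty]$, every global minimizer of (2) satisfies
$$d_H(\hat\Omega,\Omega_0)\ge p/n^{2+\epsilon}.\qquad\bullet$$

The next result shows that the exponent 2 is the right one.

*THEOREM 3 (Graph Recovery: Upper Bound).* For each $\kappa\ge1$ there is a constant $C$ such that the following holds. Let $\Omega_0\in\mathcal M_p(d,\kappa,\theta)$ with $p\ge2$, $d\ge1$ and $\theta\le1$. Let $R=2\kappa$, $\delta\in(0,1)$, and
$$n\ge Cd^2\ln p,\qquad C\sqrt{(\ln p)/n}\le\lambda\le\theta/C .$$
Put $r_n=\sqrt{d^3p/\delta}\,/n$. Then with probability at least $1-\delta-1/p$:

(i) For the $\ell_0$ penalty, every global minimizer of (2) satisfies $d_H(\hat\Omega,\Omega_0)\le Cr_n^2/\lambda^2$.

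(ii) For SCAD with $a=1+2R^2$, problem (2) is strictly convex. If $r_n\le\lambda/C$, its solution satisfies $\mathcal E(\hat\Omega)=\mathcal E(\Omega_0)$ and
$$\|\hat\Omega-\Omega_0\|_{\max}\le C\big(\sqrt{(\ln p)/n}+r_n\big).\qquad\bullet$$

Theorems 2 and 3 are proved in Appendix C.

*REMARK 2.* Fix $d,\kappa,\theta,\delta$ and take $\lambda=\theta/C$. Part (i) gives $O(p/n^2)$ errors as soon as $n$ exceeds a constant multiple of $\ln p$. Part (ii) gives exact recovery from $O(\sqrt p)$ samples. Both estimators are covered by Theorem 2. Hence neither exponent can be improved in a statement valid for all fixed $d$ and $\theta$, even if $\kappa$ is arbitrarily close to one. $\Box$

*REMARK 3.* The lower bounds are worst-case statements, and the degree $d$ grows as $\epsilon\to0$ or $\kappa\to1$. They concern the support of the penalized estimate itself. They do not cover a subsequent thresholding step or a penalty on the diagonal. $\Box$

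## V. CONCLUSIONS

Graph recovery by penalized Gaussian likelihood was analyzed under bounds on the degree, the spectrum and the edge strength alone. With the best penalty, the required sample size has exponent $1/2$ in the number of nodes, whereas node-wise methods need logarithmically many samples. Logarithmic guarantees for the penalized likelihood therefore need further assumptions on the model, whichever monotone penalty is used. The exact exponent for a given degree, and the effect of thresholding a non-convex estimate, remain to be determined.

## APPENDIX

We use two standard facts.

**(F1)** Let $E$ be the sample covariance of $n$ samples from $\mathcal N(0,\Sigma)$, minus $\Sigma$. Let $Y$ be symmetric and put $v=\|\Sigma\|\,\|Y\|_F$. For an absolute constant $C$ and all $u>0$,
$$\mathbb E\langle Y,E\rangle^4\le Cv^4/n^2,\qquad \mathbb P\big(|\langle Y,E\rangle|>Cv(\sqrt{u/n}+u/n)\big)\le2e^{-u}.$$
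This is Bernstein's inequality for weighted sums of centered $\chi^2$ variables [22, Ch. 2].

**(F2)** [1, Sec. 5.3]. Let $K_1,K_2,\dots$ be finitely many sets covering the nodes. Suppose that each $K_j$, $j\ge2$, meets the union of its predecessors in a set $T_j$ contained in one predecessor. If $W\succ0$ and every edge of $W^{-1}$ lies in some $K_j$, then
$$W^{-1}=\sum_jW[K_j]^{-1}-\sum_{j\ge2}W[T_j]^{-1}.$$
Conversely, positive definite matrices on the sets $K_j$ that agree on overlaps extend to such a $W$.

### A. CONSTRUCTION OF THE MODEL

We choose constants $s,b,\ell,\eta_1,\eta,\theta$ in this order. None depends on $n$ or $p$. The constant $s>0$ is small in terms of $\kappa$ only.

**Step 1: A gadget.** In this step, the constants in $O(\cdot)$ are absolute. Let $b\ge8$ be a power of two and let $q=b-1$. Let $(\chi_{ik})$, $1\le i\le b$, $0\le k\le q$, be the Sylvester–Hadamard matrix, with column $0$ equal to all ones.

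The gadget has *left* nodes $a_1,\dots,a_b,u_0,\dots,u_q$ and *right* nodes $v_0,\dots,v_q$. Every pair of its nodes is an edge, except for the following pairs, which we call *gaps*:

- the top gap $\{u_0,v_0\}$;
- the middle gaps $\{a_i,v_k\}$ with $k\ge1$ and $\chi_{ik}=1$;
- the bottom gaps $\{u_k,v_k\}$ with $k\ge1$.

Let $N$ be symmetric, with $N_{a_iu_k}=s\chi_{ik}/\sqrt b$ for all $i,k$, with $N_{v_0v_k}=s/\sqrt b$ for $k\ge1$, and with zeros elsewhere. Then $\|N\|\le s$. Let $\Lambda^2$ be the diagonal part of $(I+N)^{-1}$. The graph of $N$ is bipartite, so $1\le\Lambda_{ii}^2\le(1-s^2)^{-1}$. Put $\Theta_g=\Lambda(I+N)\Lambda$. Its inverse has unit diagonal and vanishes on all gaps.

Define $\mu_1,\mu_2=1+O(s^2)$ by
$$\mu_1=(1+4s^2)\mu_2,\qquad 1+\mu_2s^2/2=(1+s^2/b^2)\mu_1 .$$
Let $M'$ be supported on the gaps, with values $1$, $-\mu_1s^2/b$ and $\mu_2s^3/(2\sqrt b)$ on the top, middle and bottom gaps. Each column $k\ge1$ of $\chi$ contains $b/2$ ones. Direct multiplication therefore gives
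$$\frac{[(I+N)M'(I+N)]_f}{M'_f}=\begin{cases}1-\mu_1s^4q/(2b),& f\text{ top},\\ 1-(1+\mu_2s^2/2)/\mu_1=-s^2/b^2,& f\text{ middle},\\ 1-\mu_1/\mu_2=-4s^2,& f\text{ bottom}.\end{cases}$$

Let $M$ be the multiple of $\Lambda^{-1}M'\Lambda^{-1}$ whose top entry is $1$. Its bottom entries have a common value $g\in[s^3/(4\sqrt b),\,s^3/\sqrt b]$. Fix $b$ so large that
$$A:=qg\ge\max\{2,\ q^{1/2-\epsilon/20}\},\qquad\text{while}\quad qg^2\le1/4. \tag{3}$$

For a gap $f=\{i,j\}$, the number $h_f=(\Theta_gM\Theta_g)_f/M_f$ equals $\Lambda_{ii}^2\Lambda_{jj}^2$ times the ratio displayed above. For small $s$ we obtain
$$\begin{aligned}-0.2s^2&<h_f-1<2.2s^2&&(\text{top}),\\ -2s^2/b^2&<h_f<-s^2/(2b^2)&&(\text{middle}),\\ -4.2s^2&<h_f<-3.8s^2&&(\text{bottom}).\end{aligned} \tag{4}$$

Now keep $M$ fixed and perturb $\Theta_g^{-1}$ within the affine space of symmetric matrices that have unit diagonal and vanish on the gaps. We claim that an arbitrarily small perturbation achieves
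$$(\Theta_gM\Theta_g)_e\neq0\quad\text{for every edge }e\text{ of the gadget}. \tag{5}$$
Each of these entries is a rational function on that space, so it suffices to show that none vanishes identically.

Distinct nodes have distinct sets of gap partners. For the nodes $a_i$, this holds because the rows of $\chi$ are distinct and each $a_i$ has at least three partners. For the other nodes it is immediate. So for an edge $e=\{i,j\}$, after possibly swapping $i$ and $j$, there is a node $y$ such that $\{j,y\}$ is a gap and $\{i,y\}$ is an edge. At the identity matrix, the derivative of the entry (5) in the direction $\mathbf 1_{\{i,y\}}$ is $-M_{jy}\ne0$. This proves the claim.

We fix such a perturbation, small enough that (4) still holds, $\|\Theta_g-I\|\le2s$, and every left–right entry of $\Theta_g$ has modulus at most $s^2/(100b^2)$.

**Step 2: A tree of gadgets.** Arrange copies of the gadget in a $q$-ary tree with $D=\lfloor(2+\epsilon/2)\log_qn\rfloor$ levels. Identify the top gap of each child with one bottom gap of its parent. By (3), for a constant $c>0$,
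$$q^D\le n^{2+\epsilon/2},\qquad A^D\ge c\,n^{1+\epsilon/8}. \tag{6}$$

Let $F$ be the set of all gaps, and let $o$ be the top gap of the root. Define $m\in\mathbb R^F$ to equal $g^{j-1}M$ on each gadget at depth $j=1,\dots,D$. This is consistent on shared gaps.

Put $t_o=4s^2$. For $f\ne o$ put
$$t_f=-1-\sum(h_f-1), \tag{7}$$
where the sum is over the one or two gadgets containing $f$. By (4), $t_f\in(s^2/(2b^2),2s^2/b^2)$ for middle gaps, and $t_f\in(s^2,5s^2)$ for the other gaps.

**Step 3: Tuning cliques.** A *tuning clique* at a gap $f=\{i,j\}$ consists of $i$, $j$ and $k$ new nodes. Its precision matrix $\Theta_K$ has the quadratic form
$$x_i^2+x_j^2+\|y\|^2-\bar y^2+\big(\alpha x_i+\beta x_j-\sqrt{1+\alpha^2+\beta^2}\;\bar y\big)^2,\qquad \bar y=k^{-1/2}\textstyle\sum_ly_l,$$
where $\alpha\beta\ne0$. The marginal covariance of $(x_i,x_j)$ is $I_2$, and
$$(\Theta_K)_f=\alpha\beta,\qquad(\Theta_K\mathbf 1_f\Theta_K)_f=1+\alpha^2+\beta^2+2\alpha^2\beta^2. \tag{8}$$
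Put $\tau=\sqrt{(1+\alpha^2+\beta^2)/k}$. The other off-diagonal entries of $\Theta_K\mathbf 1_f\Theta_K$ are
$$-\beta\tau(1+2\alpha^2),\qquad-\alpha\tau(1+2\beta^2),\qquad2\alpha\beta\tau^2, \tag{9}$$
and all are nonzero. Also, $\|\Theta_K-I\|\le2\sqrt{\alpha^2+\beta^2}$ if $\alpha^2+\beta^2\le1/4$.

At every gap $f$ attach two tuning cliques, each with $\alpha^2+\beta^2+2\alpha^2\beta^2=t_f/2$.

- The first has $k=\ell$ and $\alpha\beta=\operatorname{sign}(m_f)\,t_f/8$.
- The second has $k=1$. Its product $\alpha\beta$ is chosen so that the $f$-entries of the precision matrices of all gadgets and tuning cliques containing $f$ sum to zero.

The gadgets contribute at most $t_f/25$ in modulus to that sum. Both products thus satisfy $0<|\alpha\beta|\le t_f/6$. Real $\alpha,\beta$ exist because $t_f/2-2\alpha^2\beta^2\ge2|\alpha\beta|$.

Call the gadgets and the tuning cliques *cells*, and call their union the *core*. The cells are glued one at a time along gaps, and every gap has covariance $I_2$ in each cell containing it. By (F2), they define a covariance matrix $\Sigma$ on the core, with
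$$\Theta:=\Sigma^{-1}=I+\sum_{\text{cells }K}(\Theta_K-I).$$
Let $G$ be the graph whose edges are the pairs that lie in a cell and are not gaps. Each edge lies in exactly one cell. By the choice of the second tuning cliques, $\Theta$ is supported on $G$ and the diagonal.

**Step 4: The gap equations.** Let $c_f\in\{3,4\}$ be the number of cells containing $f$. Give each cell $K$ the weight $\omega_K=1$, and give each gap $f$, viewed as a set, the weight $\omega_f=1-c_f$. With sums over both cells and gaps, define
$$\Psi_f(W)=\sum_{K\supseteq f}\omega_K\big(W[K]^{-1}\big)_f,$$
$$\mathcal H_W(X,Y)=\tfrac12\sum_K\omega_K\operatorname{tr}\big(W[K]^{-1}X[K]\,W[K]^{-1}Y[K]\big).$$
Only entries inside cells matter. From now on, entrywise bounds on matrices indexed by the core refer to those entries.

By (F2), $\Psi(W)=0$ whenever $W\succ0$ and all edges of $W^{-1}$ are in $G$. The derivative of $\Psi_f$ at $W$ in the direction $X$ is $-\mathcal H_W(\mathbf 1_f,X)$.

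Let $H_{ff'}=\mathcal H_\Sigma(\mathbf 1_f,\mathbf 1_{f'})$ for $f,f'\in F$. This entry vanishes unless $f$ and $f'$ share a gadget. In $w^\top Hw$, a gadget contributes at least $(1-2s)^2\sum w_f^2$, summed over its gaps. By (8), the tuning cliques at $f$ and the gap $f$ itself contribute $(3-c_f+t_f)w_f^2$. Gaps with $c_f=4$ lie in two gadgets. Together with (7), this gives
$$H\succeq\tfrac12I,\qquad(Hm)_f=0\quad\text{for all }f\ne o. \tag{10}$$

By (5) and (9), $\mathcal H_\Sigma(m,\mathbf 1_e)\neq0$ for every edge $e$ of $G$. Define
$$\sigma_e=-\operatorname{sign}\mathcal H_\Sigma(m,\mathbf 1_e). \tag{11}$$

**Step 5: Setting the signs.** We add nodes that give each edge $e$ of $G$ the sign $\sigma_e$ without changing the distribution of the core.

Write $\Theta-I=\sum_JN_J$, where each $J$ is a complete set in $G$, the matrix $N_J$ is supported on $J$, and $\|N_J\|\le\nu_J$. Since the gap entries cancel, we may use the following sets:

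- the left set and the right set of each gadget, with $\nu_J=2s$;
- each left–right edge of a gadget, with $\nu_J=s/b$;
- for each tuning clique at $f$, its new nodes together with either endpoint of $f$, with $\nu_J=4\sqrt{t_f}$.

These sets cover all edges of $G$. A node lies in at most two gadgets, at most $b$ middle gaps and at most one other gap. Hence $\sum_{J\ni i}\nu_J\le C_0s$ for every node $i$, where $C_0$ is an absolute constant. In particular, $\|\Theta-I\|\le C_0s$ for every value of $\ell$.

Let $\sigma[J]$ be the matrix of the signs (11) on $J$, with zero diagonal, and put
$$P_J=3\nu_JI-N_J+(\nu_J/|J|)\,\sigma[J].$$
Then $\nu_JI\preceq P_J\preceq5\nu_JI$ on $J$. Add $|J|$ new nodes for each $J$. Let $Y$ be the matrix whose block of columns for these nodes is $P_J^{1/2}$, padded with zero rows. Define the *block*
$$\Omega_B=\begin{bmatrix}\Theta+YY^\top&Y\\Y^\top&I\end{bmatrix}.$$
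It has the following properties.

- (B1) The marginal covariance of the core is $\Sigma$, by the Schur complement formula.
- (B2) The graph induced on the core is $G$. Its entry at an edge $e$ is $\sigma_e\sum_{J\supseteq e}\nu_J/|J|$, which has sign $\sigma_e$.
- (B3) The added nodes are mutually non-adjacent, and the neighbors of each form a complete set in $G$.
- (B4) Since $\|Y\|^2\le5C_0s$, we can choose $s$ so that the spectrum lies in $[1/\kappa',\kappa']$, where $\kappa'=\min\{\kappa,1.1\}$.
- (B5) The block has $O(q^D)$ nodes and degree at most a constant $d$. Its nonzero entries have modulus at least a constant $\theta_0>0$, because the matrices $P_J$ range over a finite set that does not depend on $D$.

A *copy* is the direct sum of $\Omega_B$ and the two-node *probe* $\begin{bmatrix}1&\theta\\ \theta&1\end{bmatrix}$. Here $\theta\le\min\{\theta_0,1-1/\kappa\}$ is a small constant fixed in Appendix C. The matrix $\Omega_0$ is the direct sum of as many copies as fit in $p$ nodes and an identity matrix on the remaining nodes. Then $\Omega_0\in\mathcal M_p(d,\kappa,\theta)$.

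### B. PROOF OF THEOREM 1

We first work with one block and write $E=S-\Sigma$ on its core. Constants $C,c$ do not depend on $n$, and $n$ is large.

*LEMMA 1 (Accumulated Bias).* The constant $\ell$ can be chosen so that the following holds with probability at least $1-Cn^{-0.1}$. There is a symmetric matrix $W^\circ$ that equals $S$ on the diagonal and on the edges of $G$, satisfies $\|W^\circ-\Sigma\|_{\max}\le Cn^{-0.49}$, and has $\Psi(W^\circ)=r+r'$ with
$$m_fr_f\ge0\ \text{ for all }f,\qquad\sum_fm_fr_f\ge\frac{A^D}n,\qquad\sum_f|m_fr'_f|\le n^{-0.1}\frac{A^D}n.\qquad\bullet$$

*PROOF.* Let $\zeta\in\mathbb R^F$ solve $(H\zeta)_f=-\mathcal H_\Sigma(\mathbf 1_f,E)$ for all $f$, and put $X=E+\zeta$. The derivative of $\Psi$ at $\Sigma$ in the direction $X$ is then zero. With $\Theta_K=\Sigma[K]^{-1}$, the second-order term of $\Psi_f(\Sigma+X)$ is
$$Q_f=\sum_{K\supseteq f}\omega_K\big(\Theta_KX[K]\Theta_KX[K]\Theta_K\big)_f .$$

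*Mean of $Q_f$.* Until (12), the constants do not depend on $\ell$. For a unit vector $z\in\mathbb R^F$, put $w=H^{-1}z$, so that $\|w\|_2\le2$. Then
$$z^\top\zeta=-\tfrac12\Big\langle\sum_K\omega_K\Theta_Kw[K]\Theta_K,\ E\Big\rangle .$$
The matrix paired with $E$ has Frobenius norm at most $C$, because $\|\Theta_K\|\le2$ and each node lies in a bounded number of sets $K$. By (F1), each $\zeta_f$ and each entry of $\Theta_KE[K]\Theta_K$ has second moment at most $C/n$.

Expand $Q_f$ using $X=E+\zeta$. The terms involving $\zeta$ form a bounded number of products of two such variables, with bounded coefficients, because each cell contains a bounded number of gaps. Their total mean is at most $C/n$ in modulus. For the remaining terms, the Gaussian fourth-moment formula gives
$$\mathbb E\big[\Theta_KE[K]\Theta_KE[K]\Theta_K\big]=(|K|+1)\,\Theta_K/n .$$
The first tuning clique at $f$ therefore contributes $(\ell+3)\operatorname{sign}(m_f)\,t_f/(8n)$. All other sets $K$ contribute at most $C/n$ in modulus. Since $t_f\ge s^2/(2b^2)$, we can fix $\ell$ so that
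$$\operatorname{sign}(m_f)\,\mathbb EQ_f\ge1/n\quad\text{for all }f\in F. \tag{12}$$

*Averages over subtrees.* For a top or bottom gap $f$, let $F_f$ be the set of gaps other than $f$ in the subtree hanging from $f$. Put $D'=\lfloor\frac12\log_qn\rfloor$, so that $A^{D'}\ge cn^{0.22}$ by (3).

Call the bottom gaps of the gadgets at depth $D-D'$ *cut gaps*. There are $q^{D-D'}$ of them. Each cut gap $f$ has $m_f=g^{D-D'}$ and $|F_f|\le C\sqrt n$. For a cut gap $f$, define
$$T_f=\sum_{f'\in F_f}(m_{f'}/m_f)\,Q_{f'} .$$
By (12), every term has positive mean. The $q^{D'}$ deepest bottom gaps alone give $\mathbb ET_f\ge A^{D'}/n$.

To bound the variance, view the entries of $X$ as a vector. It is an average of $n$ independent centered vectors $\xi(t)$. By (F1) and the Frobenius bound above, $\xi(t)$ has covariance matrix at most $CI$, and its coordinates have bounded fourth moments.

Write $T_f=X^\top\mathsf BX$ with $\mathsf B$ symmetric. Each $Q_{f'}$ involves boundedly many coordinates, and each coordinate occurs in boundedly many $Q_{f'}$. Hence, by (3),
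$$\|\mathsf B\|_F^2\le C\sum_{j\ge0}(qg^2)^j\le C,\qquad\sum_{i,j}|\mathsf B_{ij}|\le CA^{D'} .$$
The variables $\xi(t)^\top\mathsf B\,\xi(t')$, $t\le t'$, are pairwise uncorrelated. Their variances are at most $C$ for $t<t'$ and at most $CA^{2D'}$ for $t=t'$. Thus
$$\operatorname{Var}T_f\le C\big(n^{-2}+A^{2D'}n^{-3}\big).$$
Summing over the cut gaps gives
$$\mathbb E\sum_{f\text{ cut}}m_f|T_f-\mathbb ET_f|\le Cn^{-0.2}A^D/n. \tag{13}$$

*The matrix $W^\circ$.* By (F1) and a union bound, $\|X\|_{\max}\le n^{-0.49}$ with probability at least $1-1/n$. On this event, $|Q_f|\le Cn^{-0.98}$ for all $f$.

For each cut gap $f$, define $\zeta'$ on $F_f$ by $\zeta'_{F_f}=H[F_f]^{-1}Q_{F_f}$. Put $\zeta'=0$ elsewhere. By (10), $\|\zeta'\|_{\max}\le Cn^{1/4}n^{-0.98}$. Let $W^\circ=\Sigma+X+\zeta'$, which differs from $S$ only on gaps. Taylor's formula gives, entrywise,
$$\Psi(W^\circ)=Q-H\zeta'+O(n^{-1.2}).$$

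Let $f$ be a cut gap. The only gap outside $F_f$ that interacts with $F_f$ through $H$ is $f$. By (10), $m_{F_f}=-m_fH[F_f]^{-1}H_{F_f,f}$. It follows that $Q-H\zeta'$ vanishes on $F_f$ and equals $Q_f+T_f$ at $f$. At every remaining gap $f'$ it equals $Q_{f'}$.

Put $r_f=\mathbb ET_f$ at cut gaps and $r_f=0$ elsewhere. The two assertions about $r$ follow. For $r'=\Psi(W^\circ)-r$ we have
$$\sum_f|m_fr'_f|\le CA^Dn^{-1.2}+CA^{D-D'}n^{-0.98}+\sum_{f\text{ cut}}m_f|T_f-\mathbb ET_f| .$$
The first two terms are at most $Cn^{-0.2}A^D/n$. Markov's inequality and (13) complete the proof. $\blacksquare$

The next lemma shows that the weights $m$ and the signs (11) survive perturbations of constant size.

*LEMMA 2 (Stability).* There is a constant $\eta_1>0$ with the following property. Let $\tilde{\mathcal H}$ be an average of forms $\mathcal H_W$ with $\|W-\Sigma\|_{\max}\le\eta_1$. Then there is $\tilde m\in\mathbb R^F$ such that:

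(a) $\tilde{\mathcal H}(\tilde m,\mathbf 1_f)=0$ for every gap $f\ne o$, and $|\tilde{\mathcal H}(\tilde m,\mathbf 1_o)|\le C$;

(b) $n^{-\epsilon/50}\le\tilde m_f/m_f\le n^{\epsilon/50}$ for every gap $f$;

(c) $\tilde{\mathcal H}(\tilde m,\mathbf 1_e)$ has sign $-\sigma_e$ for every edge $e$ of $G$. $\bullet$

*PROOF.* Let $\tilde H$ be the matrix of $\tilde{\mathcal H}$ on the gaps. As for $H$, its entries vanish unless the two gaps share a gadget. They differ from those of $H$ by $O(\eta_1)$. Hence $\tilde H\succeq I/4$ for small $\eta_1$. Let $\tilde m$ be the unique vector with $\tilde m_o=1$ and $(\tilde H\tilde m)_f=0$ for $f\ne o$.

For a top or bottom gap $f$, put $k_f=H_{f,F_f}H[F_f]^{-1}H_{F_f,f}$. Put $k_f=0$ if $F_f$ is empty or $f$ is a middle gap. Consider a gadget with top gap $f$, and let $V$ be the set of its other gaps. Block elimination gives
$$m_V=m_fw,\qquad w=-\big(H[V]-\operatorname{diag}(k_V)\big)^{-1}H_{V,f},\qquad k_f=-H_{f,V}\,w .$$
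Here $w=M_V$, by the definition of $m$. The three displayed identities also hold with tildes. The inverted matrices are Schur complements of principal submatrices of $H$ or $\tilde H$, so they are at least $I/4$.

Let $x=\max_{f'\in V}|\tilde k_{f'}-k_{f'}|$. The resolvent identity gives
$$\tilde w-w=O(\eta_1+x),\qquad\tilde k_f-k_f=\sum_{f'\in V\text{ bottom}}w_{f'}\tilde w_{f'}(\tilde k_{f'}-k_{f'})+O(\eta_1).$$
The sum of $w_{f'}^2$ over the bottom gaps is $qg^2\le1/4$. Therefore
$$|\tilde k_f-k_f|\le x/4+C(\eta_1+x^2).$$
For small $\eta_1$, induction from the leaves gives $|\tilde k_f-k_f|\le4C\eta_1$ for all $f$. Consequently, on every gadget with top gap $f$,
$$\tilde m=\tilde m_f\,\big(M+O(\eta_1)\big), \tag{14}$$
with a constant independent of $D$.

At the root, (14) completes (a). The gap entries of $M$ are nonzero, so $\tilde m_f/m_f$ lies between $(1-C\eta_1)^D$ and $(1+C\eta_1)^D$. Since $D\le3\ln n$, (b) holds for small $\eta_1$.

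For (c), only the cell containing $e$ contributes. If that cell is a gadget with top gap $f$, its contribution is $\tilde m_f[(\Theta_gM\Theta_g)_e+O(\eta_1)]$. If it is a tuning clique $K$ at $f$, its contribution is $\tilde m_f[(\Theta_K\mathbf 1_f\Theta_K)_e+O(\eta_1)]$. By (5) and (9), the leading terms range over a fixed finite set of nonzero numbers. Also, $\tilde m_f$ has the sign of $m_f$. This proves (c) for small $\eta_1$. $\blacksquare$

*LEMMA 3 (One Block).* There is a constant $\eta>0$ such that, for large $n$ and on the event of Lemma 1, no shrinkage estimate $\hat\Omega$ for the data of the block satisfies both $\mathcal E(\hat\Omega)\subseteq\mathcal E(\Omega_B)$ and $\|\hat\Omega-\Omega_B\|_{\max}\le\eta$. $\bullet$

*PROOF.* Suppose that $\hat\Omega$ is such an estimate. Let $\hat W$ be the restriction of $\hat\Omega^{-1}$ to the core. Its inverse is a Schur complement of $\hat\Omega$. By (B3), eliminating the added nodes creates no edge outside $G$. Hence $\Psi(\hat W)=0$.

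We have $\|\hat\Omega-\Omega_B\|\le(d+1)\eta$. For small $\eta$, it follows that $\|\hat W-\Sigma\|_{\max}\le\eta_1$. By (B2) and (B5), it also follows that $\hat\Omega_e$ has sign $\sigma_e$ on every edge of $G$. By (1), the matrix $\hat W-W^\circ$ then has zero diagonal, and its entry $Z_e$ at an edge of $G$ satisfies $\sigma_eZ_e\ge0$.

Let $\tilde{\mathcal H}$ be the average of $\mathcal H_W$ over the segment from $W^\circ$ to $\hat W$, and take $\tilde m$ from Lemma 2. Integrating the derivative of $\Psi$ along the segment, and using (a) and (c), gives
$$\sum_f\tilde m_f\Psi_f(W^\circ)=\tilde{\mathcal H}(\tilde m,\hat W-W^\circ)=(\hat W-W^\circ)_o\,\tilde{\mathcal H}(\tilde m,\mathbf 1_o)+\sum_{e\in G}Z_e\,\tilde{\mathcal H}(\tilde m,\mathbf 1_e)\le C .$$
On the other hand, Lemma 1, (b) and (6) give
$$\sum_f\tilde m_f\Psi_f(W^\circ)\ge\big(n^{-\epsilon/50}-n^{\epsilon/50-0.1}\big)\frac{A^D}n\ge c\,n^{\epsilon/10}.$$
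This is a contradiction for large $n$. $\blacksquare$

*PROOF OF THEOREM 1.* Call a copy *good* if the event of Lemma 1 holds for its block and all entries of $S-\Sigma_0$ within the copy have modulus at most $n^{-0.49}$. The copies are independent, and each is good with probability at least $1-Cn^{-0.1}$.

By (B5) and (6), the number $N_c$ of copies satisfies $N_c\ge cn^{\epsilon/2}\,p/n^{2+\epsilon}$. For large $n$, the probability that fewer than half of them are good is at most $2^{N_c}(Cn^{-0.1})^{N_c/2}\le1/n$.

Let $\hat\Omega$ be a shrinkage estimate with $\|\hat\Omega-\Omega_0\|_{\max}\le\eta$. Suppose that no false edge touches some good copy. Then the block of that copy is a direct summand of $\hat\Omega$, and this summand satisfies (1) for its own data. This contradicts Lemma 3. So every good copy is touched by a false edge. An edge touches at most two copies, so there are at least $N_c/4\ge p/n^{2+\epsilon}$ false edges. $\blacksquare$

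### C. PROOFS OF THEOREMS 2 AND 3

*PROOF OF THEOREM 2.* By the preceding count, it suffices to show that every good copy is touched by a false or missed edge. Suppose that one is not. Its block and its probe are then direct summands of $\hat\Omega$. Each has the correct graph, and each minimizes its own problem (2).

*The probe bounds the penalty.* On the probe, $|S_{12}|\le2\theta$ and $S_{11},S_{22}\ge0.9$. Let $t_0>0$ be the modulus of the estimated off-diagonal entry. Compare the estimate with the feasible matrix $\Omega'=\operatorname{diag}(1/S_{11},1/S_{22})$.

By convexity, the estimate improves on $\mathcal L(\Omega')$ by at most $2|S_{12}|t_0$. The improvement is also at most
$$\mathcal L(\Omega')-\min\mathcal L=-\ln\big(1-S_{12}^2/(S_{11}S_{22})\big)\le6\theta^2$$
for small $\theta$. Hence $\rho(t_0)\le\min\{2\theta t_0,\,3\theta^2\}$. Using monotonicity if $t_0\ge\theta$ and concavity otherwise, we obtain $\rho(\theta)\le3\theta^2$. Since $\rho$ is subadditive,
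$$\text{changing $k$ entries by at most $\theta$ each raises the penalty by at most }3k\theta^2. \tag{15}$$

*The norm constraint is inactive on the block.* From now on, $\hat\Omega$ denotes the block of the estimate, and $\hat W=\hat\Omega^{-1}$.

Assign level $0$ to the endpoints of $o$. Assign level $j$ to the nodes of a depth-$j$ gadget that are not in its top gap. Give the new nodes of a tuning clique the level of its gap. Give the nodes added for a set $J$ the largest level in $J$. Levels of adjacent nodes then differ by at most one. Any ten consecutive levels induce a graph whose components have bounded size.

For $j=0,\dots,9$, let $O_j$ be the part of $\hat\Omega$ that joins levels $l$ and $l+1$ with $l\equiv j\pmod{10}$. The matrix $\hat\Omega-\sum_jO_j$ is a direct sum of principal submatrices of $\hat\Omega$, so $\sum_jO_j\preceq\hat\Omega$. Testing with a top eigenvector of $\hat\Omega$ shows that $\|\hat\Omega-O_j\|\ge0.9\|\hat\Omega\|$ for some $j$. Now $\hat\Omega-O_j$ is a direct sum of principal submatrices of bounded size. So there is a unit vector $z$ of bounded support with $z^\top\hat\Omega z\ge0.9\|\hat\Omega\|$.

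Suppose that $\|\hat\Omega\|>3/2$. The unit vector $y=\hat\Omega z/\|\hat\Omega z\|$ has at most $k_0$ nonzero entries, where $k_0$ is a constant independent of $\theta$. It satisfies $y^\top\hat Wy\le1/(z^\top\hat\Omega z)\le3/4$. By (B4) and goodness, $y^\top Sy\ge0.85$.

The matrix $\hat\Omega-\theta yy^\top$ is feasible. By (15), passing to it changes the objective by at most
$$-\theta\,y^\top Sy-\ln(1-\theta\,y^\top\hat Wy)+3k_0^2\theta^2\le-\theta/10+(1+3k_0^2)\theta^2 .$$
This is negative for small $\theta$, contradicting optimality. Hence $\|\hat\Omega\|\le3/2<R$, and the block is a shrinkage estimate.

*The block is accurate.* By (1), $\hat W_{ii}=S_{ii}\le2$. So for every pair $e$ in the block, the matrices $\hat\Omega\pm\theta\mathbf 1_e$ are feasible. They change $\mathcal L$ by $\mp2\theta(\hat W-S)_e+O(\theta^2)$, with an absolute constant. Optimality and (15) give $\|\hat W-S\|_{\max}\le C\theta$.

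Next,
$$\hat\Omega-\Omega_B=\hat\Omega\,(\Omega_B^{-1}-\hat W)\,\Omega_B .$$
Both outer factors have norm at most $3/2$ and at most $d+1$ nonzero entries per row. Thus $\|\hat\Omega-\Omega_B\|_{\max}\le C(d+1)(\theta+n^{-0.49})$. The constants $\eta$ and $d$ do not depend on $\theta$. Fix $\theta$ so small that this bound is at most $\eta$ for large $n$. This contradicts Lemma 3. $\blacksquare$

*PROOF OF THEOREM 3.* Here $C_1$ denotes constants that depend only on $\kappa$. The constant $C$ of the theorem is taken large relative to them.

Let $E=S-\Sigma_0$. Let $\Pi$ be the orthogonal projection onto the symmetric matrices supported on $\mathcal E(\Omega_0)$ and the diagonal. On the range of $\Pi$, the self-adjoint operator $\Gamma(B)=\Pi(\Sigma_0B\Sigma_0)$ has spectrum in $[\kappa^{-2},\kappa^2]$. Put
$$B=-\Gamma^{-1}\Pi E,\qquad U=E+\Sigma_0B\Sigma_0,\qquad\Omega_1=\Omega_0+B .$$
Then $\Pi U=0$. We apply a convexity argument, as in [11], [12], but center it at $\Omega_1$.

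Every entry of $B$ and $U$ has the form $\langle Y,E\rangle$ with $Y$ deterministic and $\|Y\|_F\le1+\kappa^4$. By (F1), with probability at least $1-1/p$,
$$\max\{\|B\|_{\max},\|U\|_{\max}\}\le C_1\sqrt{(\ln p)/n}\le\lambda/(2R). \tag{16}$$
On this event, $\|B\|\le(d+1)\|B\|_{\max}\le1/(2\kappa)$. So the spectrum of $\Omega_1$ lies in $[1/(2\kappa),3\kappa/2]$. Also, $\Omega_1$ has the true graph, and its edge weights have modulus at least $\theta/2$.

The resolvent identity gives
$$\nabla\mathcal L(\Omega_1)=U-Q,\qquad Q=\Sigma_0B\,\Omega_1^{-1}B\,\Sigma_0 .$$
Since $0\preceq B\Omega_1^{-1}B\preceq2\kappa B^2$, we have $\|Q\|_F^2\le C_1\operatorname{tr}B^4$. This trace is a sum over at most $p(d+1)^3$ closed walks. By (F1) and Hölder's inequality, each term has mean at most $C_1/n^2$. By Markov's inequality, outside a further event of probability $\delta$,
$$\|Q\|_F\le C_1r_n. \tag{17}$$

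On the feasible set, the Hessian $\Omega^{-1}\otimes\Omega^{-1}$ of $\mathcal L$ is at least $R^{-2}I$. Put $\Delta=\hat\Omega-\Omega_1$.

(i) Compare $\hat\Omega$ with the feasible matrix $\Omega_1$. Strong convexity of $\mathcal L$ and the inequality $\langle Q,\Delta\rangle\le R^2\|Q\|_F^2+\|\Delta\|_F^2/(4R^2)$ give
$$R^2\|Q\|_F^2\ge\sum_{i\ne j}\Big[U_{ij}\Delta_{ij}+\frac{\Delta_{ij}^2}{4R^2}+\rho(|\hat\Omega_{ij}|)-\rho(|(\Omega_1)_{ij}|)\Big].$$
At a false edge, the bracket is at least $\lambda^2-R^2U_{ij}^2\ge\lambda^2/2$, by (16). At a missed edge $U_{ij}=0$, and the bracket is at least $\theta^2/(16R^2)-\lambda^2\ge\lambda^2/2$. At every other pair it is nonnegative. Each pair is counted twice, so $\lambda^2d_H(\hat\Omega,\Omega_0)\le R^2\|Q\|_F^2$. Now (17) proves (i).

(ii) For $a=1+2R^2$, the function $\rho(|t|)+t^2/(4R^2)$ is convex. So the objective is strongly convex on the feasible set, with modulus $1/(2R^2)$.

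The edge weights of $\Omega_1$ exceed $a\lambda$ in modulus, so the penalty has zero derivative there. Since $\Pi U=0$ and $\|U\|_{\max}\le\lambda$, the matrix $\nabla\mathcal L(\Omega_1)-U=-Q$ is a subgradient of the objective at $\Omega_1$. Strong convexity then gives
$$\|\Delta\|_F\le2R^2\|Q\|_F\le C_1r_n. \tag{18}$$
Together with (16), this proves the error bound.

If $r_n\le\lambda/C$, then (18) shows that no edge is missed and that the norm constraint is inactive. It also shows that $\|\Delta\|_{\max}<\lambda$ and $\|\hat\Omega^{-1}-\Omega_1^{-1}\|_F\le C_1r_n$.

At a false edge we would have $0<|\hat\Omega_{ij}|<\lambda$, so stationarity would require $|(\hat\Omega^{-1}-S)_{ij}|=\lambda$. However,
$$\|\hat\Omega^{-1}-S\|_{\max}\le\|\hat\Omega^{-1}-\Omega_1^{-1}\|_F+\|U\|_{\max}+\|Q\|_F\le\lambda/2+C_1r_n<\lambda .$$
Hence there is no false edge. $\blacksquare$
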